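\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newcommand{\indep}{\mathop{\perp\!\!\!\perp}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Asymptotic Normality for the Doubly Robust Estimator in Regression Discontinuity Designs with Multiple Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Toda, Wakano and Hoshino (2019) for their augmented inverse probability weighted local linear estimator. Its estimating equation is nonlinear, because the working variance depends on the fitted mean. Instead of linearizing it, we read it as an exact weighted least squares equation and remove the random weight by one integration by parts. The proof needs no preliminary consistency, no Jacobian, and no separate calculations for the two working models. It allows estimated nuisance parameters and every bandwidth with $h\to0$ and $nh\to\infty$. Between the thresholds we obtain the full doubly robust conclusion. Outside them the conclusion holds if the outcome model is correct, and a counterexample shows that a correct propensity score is not enough.

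\medskip
\noindent{\it Keywords:} Regression discontinuity design; Double robustness; Pseudo-outcome; Local linear regression; Working variance.
\end{abstract}

\section{Introduction}
A sharp regression discontinuity (RD) design identifies a causal effect at one value of the running variable. If two groups face different thresholds, both treatments are observed on the whole interval between them. Toda, Wakano and Hoshino (2019), hereafter TWH, use this overlap to estimate the regression functions of both potential outcomes. Their main result, Theorem 2, says that their estimator is asymptotically normal if either a propensity score model or an outcome model is correct, with a bias and a variance that do not depend on the working variance.

Their proof follows Wang et al.\ (2010). It starts from consistency, expands the estimating function about the true value, and finds the limit of the Jacobian at an intermediate point, once for each correct model. It then splits the score into three parts. The nuisance parameters are treated as known throughout.

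The aim of this paper is to replace that argument by an identity and an inequality. The identity says that any root is a weighted least squares fit to a pseudo-outcome. The weight depends on the root, but on the scale of the bandwidth its Lipschitz constant is small. The inequality, (\ref{eq:key}) below, shows that such a weight can be replaced by one, however it depends on the data. Consistency, bias and normality are then read off together.

The closest earlier work is on pseudo-outcome regression. The augmented outcome comes from Robins et al.\ (1994), and the idea of regressing it on covariates appears in Rubin and van der Laan (2007). Kennedy et al.\ (2017) and Lee et al.\ (2017) analyze local linear versions. The former note that the idea is implicit in Wang et al.\ (2010), and the latter use, as we do, the fact that a parametric first stage is negligible at the nonparametric rate. Both papers fit by least squares, which corresponds to a constant working variance. In that special case our argument reduces to the familiar local linear calculation (Fan and Gijbels, 1996), for which we claim no novelty.

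Variances that depend on the mean are treated through local quasi-likelihood by Fan et al.\ (1995). The weighted least squares reading of such equations is classical (Wedderburn, 1974), as is integration by parts against an empirical process (Nadaraya, 1965). Our contribution is to combine these two devices, so that a general working variance costs only a few lines more than a constant one.

Section 2 recalls the design and Section 3 rewrites the estimator. Section 4 states the results, including the range of the running variable on which they are true. Section 5 discusses the points outside the interval between the thresholds. The limit theorem is proved in the Appendix.

\section{Model}
Let $(Y_{0i},Y_{1i},X_i,W_i,D_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $Y_0$ and $Y_1$ are integrable potential outcomes, $X$ is a running variable with density $f_X$, $W$ is a vector of covariates, and $D\in\{0,1\}$ is the group. Group $k$ has threshold $c_k$, with $c_0<c_1$. The treatment is $Z=1(X>c_D)$ and the observed outcome is $Y=Y_Z$. Write
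\[
g_j(x)=E(Y_j|X=x),\qquad m_j=E(Y_j|X,W),\qquad \pi=\Pr(D=1|X,W).
\]

\begin{assumption}[Ignorability]\label{as:ign}
$(Y_0,Y_1)\indep D\mid X,W$.
\end{assumption}

The estimator of $g_j$ uses the units with $X\in I_j$, where $I_0=(-\infty,c_1)$ and $I_1=(c_0,\infty)$. The effect $g_1-g_0$ is estimated on $I_0\cap I_1=(c_0,c_1)$. From now on $j\in\{0,1\}$ is fixed, and the same argument serves both values.

\section{Estimation}
Let $\hat\pi=\pi(X,W;\hat\gamma)\in(0,1)$ and $\hat\delta=\delta_j(X,W;\hat\eta)$ be fitted working models for $\pi$ and $m_j$. Either may be a fixed function. Let $v(t;\zeta)=1/V(t;\zeta)$ be the reciprocal of the working variance, and put
\[
\hat R=1(Z=j)\left\{\frac{D}{\hat\pi}+\frac{1-D}{1-\hat\pi}\right\},\qquad
\ell_i=\alpha_0+\alpha_1(X_i-x).
\]
For a kernel $K$ and a bandwidth $h$, the estimator of TWH is $\hat g_{j,DR}(x)=\hat\alpha_0$, where $(\hat\alpha_0,\hat\alpha_1)$ solves\footnote{We correct two misprints. In the term $A_i^1$ of TWH, the factor $Z_i(D_i/\hat\pi_i-1)$ should be $Z_iD_i/\hat\pi_i-1$, as it is in their limiting equation and variance formula. In their limiting equations, the augmentation terms should be subtracted, as they are in the estimating equations.}
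\begin{equation}\label{eq:ee}
\sum_{X_i\in I_j}K\Big(\frac{X_i-x}{h}\Big)\,v(\ell_i;\hat\zeta)\binom{1}{X_i-x}
\Big[\hat R_i(Y_i-\ell_i)-(\hat R_i-1)(\hat\delta_i-\ell_i)\Big]=0.
\end{equation}
The square bracket equals $\hat T_i-\ell_i$, where
\[
\hat T=\hat\delta+\hat R\,(Y-\hat\delta)
\]
is the pseudo-outcome. The groups and the models for $\pi$ and $m_j$ thus enter only through $\hat T$.

\section{Asymptotic Properties}
Let $(\tilde\gamma,\tilde\eta,\tilde\zeta)$ be the probability limit of $(\hat\gamma,\hat\eta,\hat\zeta)$. Write $\tilde\pi,\tilde\delta,R,T$ for $\hat\pi,\hat\delta,\hat R,\hat T$ evaluated at this limit, and on $I_j$ put
\[
\mu(t)=E(T|X=t),\qquad \eps=T-\mu(X),\qquad \sigma^2(t)=E(\eps^2|X=t).
\]
The two alternative conditions of TWH are
\[
\text{(A)}\quad\tilde\pi=\pi,\qquad\qquad\text{(B)}\quad\tilde\delta=m_j.
\]
We assume (I) $h\to0$ and $nh\to\infty$; (II) $x\in I_j$, and $f_X$ is positive and continuous at $x$; and (III) the following regularity conditions, in which moments are taken over $\{X\in I_j\}$.
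\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $K$ is a density with mean zero, and $(1+|u|)^kK(u)$ is bounded for each $k$.
\item $\mu$ is twice differentiable at $x$ and $\sigma^2$ is continuous at $x$. Also $ET^2<\infty$, and $E[\eps^21(|\eps|>a)|X=t]\to0$ as $a\to\infty$, uniformly for $t$ near $x$.
\item $(\hat\gamma,\hat\eta)-(\tilde\gamma,\tilde\eta)=O_p(n^{-1/2})$. Near $(\tilde\gamma,\tilde\eta)$, the pseudo-outcome of a unit is Lipschitz in $(\gamma,\eta)$ with a coefficient $M$ such that $EM<\infty$ and $E(M|X=t)$ is bounded near $x$.
\item $v$ is positive and Lipschitz in $(t,\zeta)$.
\item With probability tending to one $(\hat\alpha_0,\hat\alpha_1)$ solves (\ref{eq:ee}), and $\hat\alpha_0=O_p(1)$, $h\hat\alpha_1=o_p(1)$.
\end{enumerate}

Conditions (i)--(iii) spell out the usual kernel, smoothness and moment requirements, which TWH leave implicit or give by reference. When $\zeta$ is known, (iv) follows from their assumption that the estimating function has bounded second derivatives.\footnote{If $\psi(t)=v(t)(y-t)$, then $v(t)=-\int_0^1\psi'(y+s(t-y))\,ds$, which is Lipschitz when $\psi''$ is bounded. If $K$ has compact support and $\hat\alpha_0$ converges in probability, our proof uses (iv) only near that limit and near $\mu(x)$, and uses the moment conditions only for $X$ near $x$.} Condition (v) is weaker than their premise that there is a sequence of roots converging in probability. It does not assume consistency.

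The first theorem contains all that we use about the causal model.

\begin{thm}\label{thm:dr}
Under Assumption \ref{as:ign}, for $t\in I_j$,
\begin{equation}\label{eq:dr}
\mu(t)=g_j(t)+E\big[\{E(R|X,W)-1\}(m_j-\tilde\delta)\,\big|\,X=t\big].
\end{equation}
Hence $\mu=g_j$ on $(c_0,c_1)$ under (A), and $\mu=g_j$ on all of $I_j$ under (B). For $t\in I_j\setminus[c_0,c_1]$, (A) gives instead $\mu(t)=2g_j(t)-E(\tilde\delta|X=t)$.
\end{thm}

\begin{proof}
We have $RY=RY_j$, and $R$ is a function of $(D,X,W)$. By ignorability, $E(T|X,W)=\tilde\delta+E(R|X,W)(m_j-\tilde\delta)$, which gives (\ref{eq:dr}). Under (B) the second factor in (\ref{eq:dr}) vanishes. Under (A), $E(R|X,W)$ is the number of groups that receive treatment $j$ at $X$. This is one on $(c_0,c_1)$ and two on $I_j\setminus[c_0,c_1]$.
\end{proof}

The second theorem gives the limit distribution. Put $c_r(K)=\int u^rK(u)\,du$ and $b_K(x)=\int K^2(u)\,du/f_X(x)$.

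\begin{thm}\label{thm:clt}
Under (I)--(III), $\hat g_{j,DR}(x)\to\mu(x)$ in probability, and
\begin{equation}\label{eq:clt}
\sqrt{nh}\Big\{\hat g_{j,DR}(x)-\mu(x)-\tfrac12h^2\mu''(x)c_2(K)+r_n\Big\}
\overset{d}{\longrightarrow}N\big(0,\,b_K(x)\sigma^2(x)\big)
\end{equation}
with $r_n=o_p(h^2)$. The remainder $r_n$ can be taken nonrandom if $h^2|\hat\zeta-\tilde\zeta|=o_p((nh)^{-1/2})$, which holds if $\zeta$ is known, or is estimated at the $\sqrt n$ rate, or $nh^5=O(1)$.

Suppose also that Assumption \ref{as:ign} holds. If $c_0<x<c_1$ and either (A) or (B) holds, then $\mu$ can be replaced by $g_j$ in these statements, and the limiting variance is
\begin{equation}\label{eq:var}
W^j_{DR}(x)=b_K(x)\,E\Big[\big\{R\,(Y_j-g_j(X))-(R-1)(\tilde\delta-g_j(X))\big\}^2\,\Big|\,X=x\Big].
\end{equation}
Under (B) the restriction $c_0<x<c_1$ is not needed.
\end{thm}

The second paragraph follows from the first and Theorem \ref{thm:dr}, because the expression in braces in (\ref{eq:var}) is $T-g_j(X)=\eps$. Writing it out for $D=1$ and $D=0$ gives exactly the variance formulas of TWH. So Theorem \ref{thm:clt} yields both their consistency theorem and their limit theorem. Its first paragraph is proved in the Appendix.

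TWH state their theorems for any interior point of the support of $X$. Under (A) alone this is false, so the restriction above cannot be dropped. Take $c_0=0$, $c_1=1$, $X$ uniform on $(-2,2)$, $W$ constant, $D$ an independent fair coin, and $Y_0=Y_1=1$. Use the true propensity score $1/2$, the fixed function $\hat\delta=0$, $V=1$, and a compactly supported kernel. For $j=0$, every unit with $X<0$ has $\hat T=2$. Thus $\hat g_{0,DR}(-1)=2$ with probability tending to one, although $g_0(-1)=1$.

\section{Discussion}
The argument separates two facts. Double robustness is a property of the conditional mean of the pseudo-outcome. The working variance drops out because it is nearly constant over the smoothing window, even when it is evaluated at the fitted line.

The failure under (A) occurs only where both groups receive the same treatment, so it does not affect the estimation of $g_1-g_0$ on $(c_0,c_1)$. It is repaired by halving $\hat R$ wherever both groups receive treatment $j$. Then $E(R|X,W)=1$ throughout $I_j$ under (A). The Appendix does not use the form of $T$, so the modified estimator is doubly robust at every point satisfying (II) and (III).

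At a threshold itself, $\sigma^2$ will usually jump. Its continuity is used only for the third limit in (\ref{eq:mom}). If $\sigma^2$ has one-sided limits, the same proof gives (\ref{eq:clt}) with variance
\[
\frac{1}{f_X(x)}\Big\{\sigma^2(x-)\int_{-\infty}^0K^2+\sigma^2(x+)\int_0^\infty K^2\Big\}.
\]

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem \ref{thm:clt}}

\paragraph{Notation.}
Put $u=(X-x)/h$ and $G=(1,u)^T$. For a function $\phi$ of one unit, which may depend on $h$, let
\[
P_n\phi=\frac1{nh}\sum_{X_i\in I_j}K(u_i)\phi_i,\qquad
P\phi=\frac1hE[1(X\in I_j)K(u)\phi],\qquad
\nu_n=\sqrt{nh}\,(P_n-P).
\]
Any estimates inside $\phi$ are held fixed by $P$. If $\phi$ contains none, Markov's inequality and independence give
\begin{equation}\label{eq:basic}
P_n|\phi|=O_p(P|\phi|),\qquad E|\nu_n\phi|^2\le\|K\|_\infty P|\phi|^2.
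\end{equation}

Let $\theta_0=(\mu(x),h\mu'(x))^T$ and define $q$ by $\mu(X)=G^T\theta_0+h^2q$. Then $q\to\frac12\mu''(x)u^2$ for fixed $u$, and $|q|\le Cu^2$ for $X$ near $x$. Put
\[
S=f_X(x)\,\mathrm{diag}\{1,c_2(K)\},\qquad
\beta_0=\tfrac12\mu''(x)\big(c_2(K),\,c_3(K)/c_2(K)\big)^T.
\]
For each $k$,
\begin{equation}\label{eq:mom}
\begin{gathered}
P[GG^T]\to S,\qquad P[Gq]\to S\beta_0,\qquad P[K(u)\eps^2]\to f_X(x)\sigma^2(x)\textstyle\int K^2,\\
P\big[|G|^k(1+q^2+\eps^2+M)\big]=O(1).
\end{gathered}
\end{equation}
Indeed, on a small fixed neighborhood of $x$, substitute $X=x+hu$ and use dominated convergence. Outside it, $K(u)|G|^k$ is uniformly smaller than every power of $h$, and $T^2$ and $M$ are integrable, so that part tends to zero.

\paragraph{Removing a weight.}
Let $w$ be any function with $w(0)=1$ and Lipschitz constant $\lambda$. Then $w(u)=1+\int w'(t)J_t(u)\,dt$, where $J_t(u)=1(0<t<u)-1(u<t<0)$. Let $\phi$ contain no estimates and satisfy $P[|G|^4|\phi|^2]=O(1)$. By Fubini's theorem,
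\begin{equation}\label{eq:key}
\big|\nu_n[w\phi]-\nu_n\phi\big|\le\lambda\int\big|\nu_n[J_t\phi]\big|\,dt=\lambda\,O_p(1).
\end{equation}
The last step holds because $|J_t(u)|\le|G|^2/(1+t^2)$, so that the integral has bounded expectation by (\ref{eq:basic}). The integral does not involve $w$. Hence (\ref{eq:key}) holds even if $w$ depends on the whole sample.

\paragraph{The exact equation.}
Put $\hat\theta=(\hat\alpha_0,h\hat\alpha_1)^T$ and
\[
w(u)=v(\hat\alpha_0+h\hat\alpha_1u;\hat\zeta)\big/v(\hat\alpha_0;\hat\zeta).
\]
By (iv) and (v), $1/v(\hat\alpha_0;\hat\zeta)=O_p(1)$ and $w$ has Lipschitz constant $\lambda=o_p(1)$. Also $w(0)=1$, so $|w-1|\le\lambda|G|$. Take $\beta=\beta_0$, and put
\[
\Delta=\hat\theta-\theta_0-h^2\beta,\qquad\rho=q-G^T\beta.
\]
Equation (\ref{eq:ee}) says that $P_n[wG(\hat T-G^T\hat\theta)]=0$. Since $T-G^T\hat\theta=\eps+h^2\rho-G^T\Delta$ and $P[wG\eps]=0$, this is
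\begin{equation}\label{eq:exact}
P_n[wGG^T]\,\Delta=P_n[wG(\hat T-T)]+\frac{\nu_n[wG(\eps+h^2\rho)]}{\sqrt{nh}}+h^2P[wG\rho].
\end{equation}
We evaluate the four terms by (\ref{eq:basic}) and (\ref{eq:mom}), using also (iii) for the second and (\ref{eq:key}) for the third:
\begin{align*}
P_n[wGG^T]&=P[GG^T]+O_p\big(\lambda+(nh)^{-1/2}\big)=S+o_p(1),\\
\big|P_n[wG(\hat T-T)]\big|&\le O_p(n^{-1/2})\,P_n[|G|^2M]=o_p\big((nh)^{-1/2}\big),\\
\nu_n[wG(\eps+h^2\rho)]&=\nu_n[G\eps]+O_p(\lambda+h^2)=\nu_n[G\eps]+o_p(1),\\
P[wG\rho]&=P[Gq]-P[GG^T]\beta+O(\lambda)=o_p(1).
\end{align*}
The matrix $S$ is diagonal and invertible, and $\nu_n[G\eps]=O_p(1)$. So the first coordinate of $\Delta$ is
\begin{equation}\label{eq:lin}
\hat\alpha_0-\mu(x)-\tfrac12h^2\mu''(x)c_2(K)=\frac{\nu_n\eps+o_p(1)}{f_X(x)\sqrt{nh}}+o_p(h^2).
\end{equation}

Finally, $\nu_n\eps$ is a sum of the independent centered variables $(nh)^{-1/2}1(X_i\in I_j)K(u_i)\eps_i$. Its variance is $P[K(u)\eps^2]$, whose limit is given in (\ref{eq:mom}). Its Lindeberg sum at level $a>0$ is at most
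\[
\|K\|_\infty\,P\big[\eps^2\,1(\|K\|_\infty|\eps|>a\sqrt{nh})\big].
\]
This tends to zero, by (ii) for $X$ near $x$ and by the decay of $K$ elsewhere. The Lindeberg central limit theorem and (\ref{eq:lin}) now give consistency and (\ref{eq:clt}). If $nh^5=O(1)$, we may take $r_n=0$, and the proof is complete.

\paragraph{A nonrandom remainder for larger bandwidths.}
Equation (\ref{eq:exact}) and the four evaluations hold for any nonrandom $\beta=\beta_h\to\beta_0$, so it is enough to choose $\beta$ more carefully. On the ball $|\beta-\beta_0|\le1$ put
\[
w_\beta=\frac{v(G^T(\theta_0+h^2\beta);\tilde\zeta)}{v(\mu(x);\tilde\zeta)},\qquad
F(\beta)=\beta+S^{-1}P[w_\beta G(q-G^T\beta)].
\]
Since $|w_\beta-1|\le Ch|G|$, the continuous map $F$ converges uniformly to the constant $\beta_0$, by (\ref{eq:mom}). For small $h$, Brouwer's theorem gives a fixed point $\beta_h$, and $\beta_h\to\beta_0$. With $\beta=\beta_h$ we have $P[w_\beta G\rho]=0$, and therefore, by (iv),
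\[
P[wG\rho]=\frac{P\big[\{v(G^T\hat\theta;\hat\zeta)-v(G^T(\hat\theta-\Delta);\tilde\zeta)\}G\rho\big]}{v(\hat\alpha_0;\hat\zeta)}
=O_p\big(|\Delta|+|\hat\zeta-\tilde\zeta|\big).
\]
If $h^2|\hat\zeta-\tilde\zeta|=o_p((nh)^{-1/2})$, then (\ref{eq:exact}) becomes
\[
\{S+o_p(1)\}\sqrt{nh}\,\Delta=\nu_n[G\eps]+o_p(1),
\]
where the term of order $h^2|\Delta|$ has been absorbed on the left. Thus (\ref{eq:clt}) holds with $r_n$ equal to the first coordinate of $h^2(\beta_0-\beta_h)$, which is nonrandom and $o(h^2)$. \qed

\end{document}
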